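# Attention Temperature Alone Can Restore Bayes-Optimal In-Context Learning under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjusting the attention temperature is a cheap way to adapt a Transformer to a shifted test distribution. The existing theory of this repair treats one layer with a linearized softmax, where temperature only rescales the prediction. We show that, with exact softmax and depth, temperature is a universal control. Take almost any frozen attention head, and loop a layer that adds the difference of the head's outputs at two temperatures. By choosing only these temperatures, inside any prescribed interval, the network approximates every predictor that respects its permutation and sign symmetries. No MLP, positional encoding or extra width is used. The network therefore approaches the Bayes risk of in-context linear regression for every input density, task prior and symmetric noise density. The same holds for an ordinary single-head network with frozen random weights and one temperature per layer. These two results give no bound on depth. For centered Gaussian priors, we give an explicit two-valued schedule that reproduces the Bayes-optimal ridge estimator at polynomial depth.

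## 1 Introduction

Transformers can learn a task from demonstrations placed in the prompt (Brown et al., 2020). This in-context learning (ICL) is fragile: a change in the input covariance can already destroy it (Zhang et al., 2024).

Demir and Doğan (2025) proposed to repair such failures at inference time by changing only the temperature $\tau$ in

$$\mathrm{Attention}(Z)=VZ\,\mathrm{softmax}\big(Z^\top MZ/\tau\big).$$

They derived the best $\tau$ for one layer with softmax replaced by its first-order expansion, and observed gains in deep softmax models. In their theory, $1/\tau$ multiplies a fixed predictor, so it can correct only an overall scale. Their work raises a basic question: *which distribution shifts can be undone by temperature alone, with every weight frozen?*

**This work —** Given enough depth, essentially all of them can. The temperatures of one exact softmax head generate a family of non-commuting vector fields. We show that the Lie algebra of this family is large enough to write any symmetry-respecting function of the prompt into the query's label.

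**Contributions —**

1. We prove that one frozen head, looped and controlled only through temperature, is a universal approximator (Theorem 4.3). The hypothesis on the head is an explicit rank condition. It covers the pretrained head of Demir and Doğan for almost every value of the blocks that they leave free.
2. We deduce Bayes-optimal ICL under general shifts, including non-Gaussian priors and heavy-tailed label noise (Corollary 4.4). We transfer this to single-head networks with random weights and no looping (Theorem 4.6).
3. We give a closed-form schedule, with one bit per layer, that handles any input distribution, task covariance and Gaussian noise level at polynomial depth (Theorem 4.7).

**Notation —** We write $[n]=\{1,\dots,n\}$ and $\beta=1/\tau$. The operator norm is $\|\cdot\|$, and the Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. A vector field $X$ acts on functions by directional differentiation. Its flow is $e^{tX}$, and $[X,Y]=XY-YX$. The field $v\,\partial_i$ moves token $i$ with velocity $v$ and fixes the others.

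## 2 Related work

**Temperature and distribution shift —** Demir and Doğan (2025) is our starting point. Hayase and Karakida (2026) study the scaling of the critical inverse temperature. Gatmiry et al. (2024) and Bordelon et al. (2025) analyze deep linear attention under covariance shift. None of these works describes the set of predictors that temperature can reach.

**Universality of attention —** The theorems of Yun et al. (2020) and Cheng et al. (2025b) use trainable feedforward layers. Hu et al. (2025) remove those layers but choose all attention weights and additional linear maps. With frozen weights, earlier results tune a soft prompt (Hsu and Lai, 2026) or, in ReLU networks, coordinatewise normalization parameters (Giannou et al., 2023). We tune one positive scalar per head.

**Control theory —** Agrachev and Letrouit (2024) prove universal *interpolation* for generic equivariant vector fields. They point out that their theorem covers neither actual softmax layers nor approximation. Marcotte and Bruna (2026), the closest work on expressivity, prove universal interpolation for deep residual self-attention. Interpolation concerns finitely many prompts and does not imply approximation in general (Cheng et al., 2025a), so it does not control a test risk. To our knowledge, ours is the first approximation theorem in which temperature is the only control.

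**Borrowed ideas —** Passing from Lie brackets to flows is classical; see Agrachev and Sarychev (2022) for its use in deep learning. Proving density by finding a module inside a Lie algebra follows Kaliman and Kutzschebauch (2008). Appendix E uses the ODE method of stochastic approximation (Kushner and Yin, 2003). The flow in Appendix F is a continuous-depth form of GD++ (von Oswald et al., 2023), with the factor $1/2$ of the ensemble Kalman flow (Bergemann and Reich, 2010). The main new argument is the density theorem in Appendix C.

## 3 Setting

### 3.1 Prompts and attention

Let $d\ge1$ and $D=d+1$. A *configuration* is $Z=(z_0,z_1,\dots,z_n)\in\mathbb R^{D\times(n+1)}$ with $n\ge3$. Token $z_0$ is the query and the others form the context. The configuration space is the disjoint union over $n$, so a compact set may contain several lengths. A *prompt* is a configuration with $z_i=(x_i,y_i)$ for $i\in[n]$ and $z_0=(x_0,0)$.

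A head with weights $V,M\in\mathbb R^{D\times D}$ has scores $s_{ji}=z_j^\top Mz_i$ and output

$$A^{V,M}_\beta(Z)_i=V\,\frac{\sum_{j=1}^n z_j\,e^{\beta s_{ji}}}{\sum_{j=1}^n e^{\beta s_{ji}}},\qquad i=0,\dots,n.$$

We drop the superscript when the weights are fixed. As in Ahn et al. (2023), the query is not used as a key, and the prediction $\hat y(Z)$ is minus the last coordinate of the final query token.

Let $\Gamma$ be the group generated by permutations of the context and by $Z\mapsto-Z$. Every head commutes with $\Gamma$. Hence every predictor below is *equivariant*, meaning that it ignores the order of the context and satisfies $f(-Z)=-f(Z)$.

### 3.2 Two frozen models

The *looped model* uses one head at two temperatures per layer:

$$Z^{(\ell+1)}=Z^{(\ell)}+A_{\beta_\ell}(Z^{(\ell)})-A_{\beta'_\ell}(Z^{(\ell)}),\qquad 0\le \ell<L. \tag{1}$$

This is a two-head layer with weights $(V,M)$ and $(-V,M)$, a tied form of differential attention (Ye et al., 2025).

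The *random model* has one head and one temperature per layer:

$$Z^{(\ell+1)}=Z^{(\ell)}+L^{-3/4}A^{V_\ell,M_\ell}_{\beta_\ell}(Z^{(\ell)}),\qquad 0\le \ell<L. \tag{2}$$

All entries of all $V_\ell,M_\ell$ are independent standard Gaussians. The temperatures are chosen after the weights are drawn. In both models, they do not depend on the prompt.

### 3.3 Evaluating generalization performance

A test distribution is a joint law of a prompt, possibly of random length, and the true query label $y_0$. Put $\mathcal G(f)=\mathbb E(y_0-f(Z))^2$. Its minimum $\mathcal G^*$ is attained by $f^*=\mathbb E[y_0\mid Z]$. We write $\mathrm{clip}_B$ for projection onto $[-B,B]$.

**Assumption 3.1 (Test distribution).** We have $\mathbb Ey_0^2<\infty$, the prompt has a density given $n$, and $f^*$ has an equivariant version.

This covers square-integrable linear regression $y_i=w^\top x_i+\epsilon_i$ with mutually independent length, inputs, task and noise. The inputs may have any density, $w$ any prior $\mu$, and the i.i.d. noise any even density $p$. Indeed,

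$$f^*(Z)=x_0^\top\frac{\int w\prod_{i=1}^np(y_i-w^\top x_i)\,\mu(dw)}{\int\prod_{i=1}^np(y_i-w^\top x_i)\,\mu(dw)}$$

is equivariant. In particular, all shifts considered by Demir and Doğan are included.

## 4 Theoretical results

### 4.1 Temperature is a universal control

**Assumption 4.1 (Nondegenerate head).** The matrix $M$ is invertible and not symmetric. The matrices $(V^\top)^pMV^r$, $1\le p,r\le D$, span $\mathbb R^{D\times D}$.

One-layer pretraining determines only the displayed blocks of

$$V=\begin{bmatrix}*&*\\ v_{21}^\top&v_{22}\end{bmatrix},\qquad M=\begin{bmatrix}M_{11}&*\\ m_{21}^\top&*\end{bmatrix}.$$

The pretrained values of Demir and Doğan have $M_{11}\succ0$, $m_{21}=0$ and $v_{22}\neq0$.

**Proposition 4.2.** *Assumption 4.1 holds for almost every $(V,M)$. For any $M_{11}\succ0$, $m_{21}=0$, $v_{21}$ and $v_{22}\ne0$, it holds for almost every value of the starred blocks.*

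*Proof.* See Appendix A. ∎

We call a prompt *regular* if it avoids an explicit countable family of algebraic hypersurfaces, listed in Appendix A.

**Theorem 4.3 (Universality of attention temperature).** *Suppose Assumption 4.1 holds. Then almost every prompt is regular. Let $J\subset(0,\infty)$ be a nonempty open interval, $K$ a compact $\Gamma$-invariant set of regular prompts, and $f:K\to\mathbb R$ continuous and equivariant. For every $\varepsilon>0$ there are a depth $L$ and values $\beta_\ell,\beta'_\ell\in J$ for which the looped model satisfies*

$$\sup_{Z\in K}|\hat y(Z)-f(Z)|\le\varepsilon .$$

*Proof.* Appendix B shows that schedules realize the Lie algebra generated by the fields $A_\beta-A_{\beta'}$. Appendix C proves a density theorem for this algebra. Appendix D combines the two. ∎

### 4.2 Effect on distribution shift

**Corollary 4.4 (Bayes-optimal ICL).** *Suppose Assumptions 3.1 and 4.1 hold. For every $J$ as above and every $\varepsilon>0$, there are $B$, $L$ and a schedule in $J$ for which the looped model satisfies*

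$$\mathcal G(\mathrm{clip}_B\,\hat y)\le\mathcal G^*+\varepsilon .$$

*Proof.* See Appendix D. ∎

No relation between the pretraining and test distributions is required.

**Remark 4.5 (Nonlinear tasks).** Appending the constant coordinate $1$ to every input removes the sign restriction. For almost every head, Corollary 4.4 then holds whenever the demonstrations are exchangeable, the original prompt has a density, and $\mathbb Ey_0^2<\infty$ (Appendix D).

The subtraction in (1) can be replaced by the cancellation that occurs between independent layers.

**Theorem 4.6 (One temperature per layer).** *Suppose Assumption 3.1 holds, and fix $J$ and $\varepsilon>0$. There is a $B$ such that, with probability tending to one as $L\to\infty$, the random model has a schedule in $J$ with $\mathcal G(\mathrm{clip}_B\,\hat y)\le\mathcal G^*+\varepsilon$.*

*Proof.* See Appendix E. ∎

### 4.3 An explicit schedule of polynomial depth

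Fix $n$, a test prior $\mathcal N(0,\Sigma_w)$ with $\Sigma_w\succ0$, and a noise variance $\sigma^2>0$. With centered inputs $\bar X$ and labels $\bar y$, the Bayes-optimal ridge benchmark of Demir and Doğan is

$$\hat w=\big(\bar X^\top\bar X+\sigma^2\Sigma_w^{-1}\big)^{-1}\bar X^\top\bar y .$$

Put $\Lambda=n\Sigma_w/\sigma^2$, $V_*=-\mathrm{diag}(\tfrac12I_d,1)$ and $M_*=\mathrm{diag}(\Lambda,0)$. Define

$$\tau_*=\frac{L^{1/4}}{\pi\|V_*\|_F\|M_*\|_F},\qquad 
\tau_\ell=\begin{cases}\tau_*/2&\text{if }\langle V_\ell,V_*\rangle\langle M_\ell,M_*\rangle>0,\\ \tau_*&\text{otherwise.}\end{cases}\tag{3}$$

**Theorem 4.7 (Closed-form schedule).** *There is an absolute constant $c_0$ with the following property. For every prompt $Z$ and every $\varepsilon>0$, the random model with schedule (3) satisfies*

$$\Pr\big(|\hat y(Z)-\hat w^\top x_0|>\varepsilon\big)\le\big(d+n+\|Z\|_F+\|\Lambda\|+\|\Lambda^{-1}\|\big)^{c_0}\Big(\frac1L+\frac1{\varepsilon^8L^2}\Big).$$

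*The probability is over the weights.*

*Proof.* See Appendix F. ∎

The schedule does not involve the input distribution. Shifts of the input mean or covariance therefore need no retuning once $L$ is large enough.

### 4.4 Interpretation

Two ingredients of Theorem 4.3 cannot be dropped.

- *Exact softmax —* A linearized head outputs $V\bar z+\beta VCMz_i$, where $\bar z$ and $C$ are the mean and covariance of the context. Any network of such heads is affine in $x_0$ and sees the context only through $(\bar z,C)$. It is not universal at any depth.
- *Cancellation —* Suppose the subtraction in (1) is removed and $V$ has positive entries. Then nonnegative prompts stay nonnegative, so $\hat y\le0$ on them for every schedule. Universality would thus fail on an open set of weights.

## 5 Conclusion

In one linearized layer, temperature corrects a scale. In a deep softmax network, it can select any equivariant in-context algorithm, including the Bayes predictor of a distribution unrelated to pretraining.

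These results concern what a schedule can achieve. Like the optimal temperature of Demir and Doğan, our schedules use knowledge of the test distribution. Only Theorem 4.7 bounds the depth. We do not treat layer normalization, causal masks, or arbitrary networks trained end to end. Depth bounds for general targets and efficient learning of the schedule remain open.

## A Nondegenerate heads and regular prompts

**Proof of Proposition 4.2.** Each of the three conditions is the nonvanishing of a polynomial in the free entries, so one example for each suffices. Invertibility and asymmetry are clear.

For the span condition, suppose $V$ has a real eigenbasis $r_1,\dots,r_D$ with distinct nonzero eigenvalues $\lambda_k$. Its spectral projections $\Pi_k$ are linear combinations of $V,\dots,V^D$. The matrices $\Pi_k^\top M\Pi_m$ form a basis if all $r_k^\top Mr_m\ne0$.

Take $M=\mathrm{diag}(M_{11},1)$. The matrix $V$ has last row $\rho^\top=(v_{21}^\top,v_{22})$ exactly when $\rho^\top r_k=\lambda_k(r_k)_D$ for all $k$.

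- If $v_{21}\neq0$, take generic $r_k$ and let this equation define $\lambda_k$.
- If $v_{21}=0$, take $r_1,\dots,r_d$ generic in $\mathbb R^d\times\{0\}$ and $r_D$ generic. Set $\lambda_D=v_{22}$ and choose the other eigenvalues generically.

In both cases all the requirements hold. ∎

Let $\mathcal C$ be the set of nonzero $c\in\mathbb Z^n$ with $\sum_jc_j=0$, and put $u_c=\sum_{j=1}^nc_jz_j$. A configuration is *$N$-regular* if the following hold.

- **(R1)** No nontrivial integer combination of the scores $s_{ji}$, with coefficients bounded by $N$, vanishes.
- **(R2)** For distinct $j,k\in[n]$, the vectors $V^p(z_j-z_k)$, $0\le p<D$, span $\mathbb R^D$.
- **(R3)** For $c,c'\in\mathcal C$ with entries bounded by $N$, every $i$, and every $r\in\{i\}\cup\operatorname{supp}c$, the derivative of $u_c^\top Mz_i$ along $Vu_{c'}\,\partial_r$ is nonzero.

These conditions are open and $\Gamma$-invariant. A configuration is *regular* if it is $N$-regular for every $N$.

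**Lemma A.1.** *Under Assumption 4.1, $V$ is invertible and almost every prompt is regular.*

*Proof.* The spanning matrices all vanish on $\ker V$, so $V$ is invertible. Let $v$ be a complex eigenvector of $V$ with eigenvalue $\lambda$. The numbers $v^\top(V^\top)^pMV^rv=\lambda^{p+r}v^\top Mv$ cannot all vanish. Hence neither $M$ nor $MV$ is skew-symmetric. In particular, $M$ and $M^\top$ are linearly independent.

It suffices to show that each polynomial in (R1)–(R3) is nonzero on the space of prompts.

For (R1), split $\sum\gamma_{ji}s_{ji}$ according to the tokens involved. The parts are $\gamma_{j0}z_j^\top Mz_0$, $\gamma_{ii}z_i^\top Mz_i$ and $z_j^\top(\gamma_{ji}M+\gamma_{ij}M^\top)z_i$. Each vanishes identically only if its coefficients do.

For (R2), the span condition makes $V,\dots,V^D$ linearly independent. So the minimal polynomial of $V$ has degree $D$, and $V$ has a cyclic vector.

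For (R3), with the convention that $c_r=0$ for $r=0$, the derivative is

$$c_r(Vu_{c'})^\top Mz_i+\mathbf 1_{r=i}\,u_c^\top MVu_{c'}.\tag{4}$$

Both $c$ and $c'$ have a nonzero entry outside position $i$. If $r\ne i$, then $u_{c'}$ and $z_i$ can be varied independently, so (4) is a nonzero polynomial. If $r=i$, choose a real $v$ with $v^\top MVv\ne0$, and set $z_i=0$ and $z_j=t_jv$ for $j\in[n]\setminus\{i\}$. Then (4) is a product of two nonzero linear forms in $t$. ∎

## B From temperature schedules to flows

Let $\mathcal N$ be a set of continuous, length-preserving maps of configuration space that is closed under composition. A continuous field $X$ on an open set $O$ is *available* if, for every compact $Q\subset O$, every $\varepsilon>0$ and all sufficiently small $\eta>0$, some $\Psi\in\mathcal N$ satisfies

$$\sup_{Z\in Q}\|\Psi(Z)-Z-\eta X(Z)\|_F\le\varepsilon\eta .$$

Available fields are closed under positive multiples and locally uniform limits. Composing maps shows that they are closed under sums.

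**Lemma B.1.** *Let $X$ be smooth and available on $O$. Suppose its flow from a compact set $Q$ exists in $O$ during $[0,t]$. Then $e^{tX}$ is a uniform limit of elements of $\mathcal N$ on a neighborhood of $Q$. Consequently, finite compositions of such flows are also uniform limits of elements of $\mathcal N$.*

*Proof.* The trajectories from a small neighborhood of $Q$ have a compact neighborhood in $O$. Choose $\Psi$ for this compact set, with $\eta=t/m$. Its iterates form an Euler scheme with error $\varepsilon\eta+O(\eta^2)$ per step. Gronwall's inequality bounds the total error by $C(\varepsilon+\eta)$, where $C$ does not depend on $\Psi$. ∎

Let $\mathfrak g$ be the Lie algebra generated by all $A_\beta-A_{\beta'}$ with $\beta,\beta'>0$.

**Lemma B.2.** *If $\pm\partial_\beta A_\beta$ is available for every $\beta\in J$, then every field in $\mathfrak g$ is available.*

*Proof.* Suppose a compactly supported vector measure annihilates $\partial_\beta A_\beta$ for all $\beta\in J$. Its pairing with $A_\beta$ is real analytic in $\beta$ and constant on $J$, hence constant. By Hahn–Banach, every $A_\beta-A_{\beta'}$ lies in the closed span of these derivatives, so it is available.

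Now let $\pm X$ and $\pm Y$ be smooth and available. On compact sets,

$$e^{-\sqrt\eta\,Y}\circ e^{-\sqrt\eta\,X}\circ e^{\sqrt\eta\,Y}\circ e^{\sqrt\eta\,X}=\mathrm{id}+\eta[X,Y]+O(\eta^{3/2}).$$

By Lemma B.1, $[X,Y]$ is available. So is $[Y,X]=-[X,Y]$. ∎

## C Density of the Lie algebra

### C.1 Expansion at low temperature

Suppose Assumption 4.1 holds, and fix a compact $\Gamma$-invariant set $K$ of regular configurations. *Row $i$* consists of the scores $s_{1i},\dots,s_{ni}$. Let $k(i)$ be the position of the largest. The *gaps* are the numbers $s_{k(i)i}-s_{ji}$ for $j\ne k(i)$.

Choose $t_0,T>0$ so that all gaps on $K$ lie in $(t_0,T/2)$, and take $N\ge3T/t_0$. Let $U\supset K$ be a $\Gamma$-invariant open set whose closure is compact and consists of $N$-regular configurations with gaps in that interval.

**Proposition C.1.** *Let $G$ be a continuous $\Gamma$-equivariant field on $U$ whose context components $G_1,\dots,G_n$ depend only on the context. Then $G$ is a locally uniform limit on $U$ of fields in $\mathfrak g$.*

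The idea is to expand attention in terms $e^{-\beta g_a}W_a$ and isolate them by combining temperatures. Brackets then multiply each term by an algebra of functions, and this algebra separates prompts up to symmetry.

An *index* of $Z\in\overline U$ is a pair $a=(i,c)$ with $c=\sum_{j\ne k(i)}\alpha_j(e_{k(i)}-e_j)$, where the $\alpha_j$ are nonnegative integers with sum $|\alpha|\ge1$. It is *primitive* if $|\alpha|=1$. Define its *exponent*, its field and its token set by

$$g_a=u_c^\top Mz_i,\qquad W_a=\kappa_\alpha Vu_c\,\partial_i,\qquad \operatorname{tok}(a)=\{i\}\cup\operatorname{supp}c,$$

where $\kappa_\alpha=(-1)^{|\alpha|}(|\alpha|-1)!/\prod_j\alpha_j!$. Primitive exponents are the gaps, and $g_a\ge t_0|\alpha|$.

With $k=k(i)$, the logarithmic series gives

$$\log\sum_je^{\xi^\top z_j}=\xi^\top z_k-\sum_\alpha\kappa_\alpha e^{-\xi^\top u_c}.$$

Fix $\beta_0$ with $(n-1)e^{-\beta_0t_0}<1$. Taking the gradient at $\xi=\beta Mz_i$ gives, for $\beta\ge\beta_0$,

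$$A_\beta=A_\infty+\sum_ae^{-\beta g_a}W_a,\qquad A_\infty(Z)_i=Vz_{k(i)}.\tag{5}$$

Since $\sum_{|\alpha|=m}|\kappa_\alpha|=(n-1)^m/m$, this series converges geometrically with all derivatives. Differentiation costs only powers of $m$ and $\beta$.

Among the indices of $Z\in\overline U$ with exponent at most $T$, conditions (R1) and (R3) and compactness give the following.

- **(F1)** Distinct indices have exponents at least $\delta$ apart, for a fixed $\delta>0$.
- **(F2)** If $g_a=g_b+g_e$, then the three indices lie in one row and their vectors $c$ satisfy the same relation.
- **(F3)** $W_bg_a\ne0$ exactly when the row of $b$ belongs to $\operatorname{tok}(a)$. In particular, $W_ag_a$ ranges in a compact subset of $\mathbb R\setminus\{0\}$.

### C.2 An algebra of multipliers

Let $\hat U=\{(Z,a):Z\in U,\ g_a(Z)<T\}$. This is a finite disjoint union of open subsets of $U$, so fields on $U$ also act on $\hat U$. Regard $g$, $W$ and $\theta=Wg$ as defined on $\hat U$. For a field $H$ on $\hat U$, put $\mathsf S[H](Z)=\sum_aH(Z,a)$.

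Let $\mathcal L$ be the closure of $\mathfrak g$ in $C^\infty(U)$, that is, under convergence of all derivatives on compact sets. It is a Lie algebra. With $\mathcal D=C_c^\infty(0,T)$, define

$$\mathcal A=\{f\in C^\infty(\hat U):\ \mathsf S[f\phi(g)W]\in\mathcal L\text{ for all }\phi\in\mathcal D\}.$$

This is a closed subspace of $C^\infty(\hat U)$, stable under multiplication by $g$.

**Lemma C.2.** *$\mathcal A$ is an algebra containing $1$ and $g$. If $X\in\mathcal L$ and $f\in\mathcal A$, then $Xf\in\mathcal A$.*

*Proof. Step 1: constants.* By (5), $A_{\beta'}\to A_\infty$ in $C^\infty(U)$ as $\beta'\to\infty$. Hence $A_\beta-A_\infty\in\mathcal L$, and

$$\sum_ae^{-\beta_0g_a}p(e^{-g_a})W_a\in\mathcal L$$

for every polynomial $p$. For $\phi\in\mathcal D$, let $p$ converge in $C^\infty[0,1]$ to $r\mapsto r^{-\beta_0}\phi(-\log r)$. The geometric bound for (5) lets us pass to the limit. Thus $\mathsf S[\phi(g)W]\in\mathcal L$, and $1,g\in\mathcal A$.

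*Step 2: removing cross terms.* Let $F_j=f_j\phi_j(g)$ with $f_j\in\mathcal A$ and $\phi_j\in\mathcal D$, and let $X\in\mathcal L$. On $\hat U$, define

$$B_1(F_1,F_2)=[F_1W,F_2W],\qquad B_2(F_1,F_2)=[[X,F_1W],F_2W].$$

We claim that $\mathsf S[B_1]$ and $\mathsf S[B_2]$ lie in $\mathcal L$. Take a finite smooth partition of unity $(\chi_m)$ on $[0,T]$ whose supports have diameter at most $\delta/3$. Sum the brackets

$$\big[\mathsf S[F_1\chi_m(g)W],\ \mathsf S[F_2\chi_{m'}(g)W]\big]\in\mathcal L$$

over the pairs $(m,m')$ whose supports meet. For these pairs, terms coming from two different indices vanish by (F1). For the omitted pairs, terms coming from a single index vanish. The sum therefore equals $\mathsf S[B_1]$. Applying $[X,\cdot]$ to the first entry gives $\mathsf S[B_2]$ in the same way.

*Step 3: products.* Write $\Delta_fB(F_1,F_2)=B(F_1,fF_2)-B(fF_1,F_2)$. Since $B_1=(F_1\,WF_2-F_2\,WF_1)W$,

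$$\Delta_fB_1=2(Wf)F_1F_2\,W.\tag{6}$$

Take $f=g$, and take $\phi_2=1$ on the support of $\phi_1$. This shows that $\theta f_1f_2\in\mathcal A$. By iteration, $\theta^mf_1f_2\in\mathcal A$ for all $m\ge1$. By (F3), $1/\theta$ is a $C^\infty$ limit of polynomials in $\theta$. Hence $f_1f_2\in\mathcal A$ and $1/\theta\in\mathcal A$. We may now use (6) with any $f\in\mathcal A$, which gives $Wf\in\mathcal A$.

*Step 4: derivatives.* The field $B_2$ equals $\big((XF_1)(WF_2)-F_2\,WXF_1\big)W$ plus terms of total differential order at most one in $(F_1,F_2)$. Two differences annihilate the latter terms, and the Leibniz rule gives

$$\Delta_f\Delta_gB_2=-2\big(\theta\,Xf+Xg\,Wf\big)F_1F_2\,W .$$

So $\theta\,Xf+Xg\,Wf\in\mathcal A$ for every $f\in\mathcal A$. The case $f=g$ gives $Xg\in\mathcal A$. The general case then gives $Xf\in\mathcal A$. ∎

### C.3 The algebra identifies the prompt

Write $(Z,a)\sim(Z',a')$ if all functions in $\mathcal A$ agree at these two points.

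**Lemma C.3.** *If $(Z,a)\sim(Z',a')$, then some element of $\Gamma$ maps $(Z',a')$ to a point $(Z'',a)$ such that $Z''$ and $Z$ have the same context. If $a$ lies in row $0$, then $Z''=Z$.*

*Proof.* All indices in this proof have exponent below $T$. For $t\in(0,T)$, choose $\psi_t\in\mathcal D$ equal to $1$ near $t$ and to $0$ near every other exponent of $Z$ and $Z'$. For $f\in\mathcal A$, put $X_{t,f}=\mathsf S[f\psi_t(g)W]\in\mathcal L$. Near $Z$, this field equals $fW_b$ if $Z$ has an index $b$ of exponent $t$, and it vanishes otherwise. The same holds near $Z'$.

Fields in $\mathcal L$ are equivariant and $W$ never vanishes. Comparing $X_{t,f}$ at $Z$ and at its images under $\Gamma$ shows that every $f\in\mathcal A$ is $\Gamma$-invariant. We may therefore replace $(Z',a')$ by any of its images.

*Step 1: matching indices.* Write $a\to b$ if $W_bg_a\ne0$. Suppose $a\to b$ at $Z$, and let $t=g_b(Z)$. By Lemma C.2, $X_{t,f}\,g\in\mathcal A$. Compare its values at $(Z,a)$ and $(Z',a')$. Taking $f=1$ shows that $Z'$ has an index $b'$ of exponent $t$, with

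$$W_{b'}g_{a'}(Z')=W_bg_a(Z)\ne0.$$

Taking general $f$ then gives $(Z,b)\sim(Z',b')$.

By (F3), the indices reachable from $a$ by arrows are exactly those in the rows $R=[n]\cup\{\text{row of }a\}$. Define $R'$ likewise for $Z'$. Iterating the argument in both directions gives a bijection $b\mapsto b'$ between the indices in $R$ and those in $R'$. It preserves exponents and arrows, and $(Z,b)\sim(Z',b')$.

*Step 2: matching tokens.* By (F2), an index is primitive exactly when its exponent is not a sum of two exponents. Two primitive indices share a row exactly when the sum of their exponents is an exponent; here we use that gaps are below $T/2$. The matching thus induces a bijection $\omega:R\to R'$ of rows. Since arrows are preserved, $\omega(\operatorname{tok}b)=\operatorname{tok}b'$.

A row is a context row exactly when it belongs to $\operatorname{tok}b$ for some primitive $b$ in another row. Hence $\omega$ matches context rows with context rows, and the two lengths agree. After permuting $Z'$, we may assume that $\omega$ is the identity.

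The primitive indices of row $i$ have token sets $\{i,k(i),j\}$ with $j\neq k(i)$. Since $n\ge3$, the intersection of these sets is $\{i,k(i)\}$. This determines $k(i)$, and then each set determines its $j$. So $b'=b$ for primitive indices. By additivity of exponents and (F1), $b'=b$ for all indices. In particular, $a'=a$.

*Step 3: recovering coordinates.* For primitive $b$ in $R$, the field $X_{g_b(Z),1}$ equals the same linear field $W_b$ near both $Z$ and $Z'$. By Lemma C.2, all quadratic forms $W_{b_1}\cdots W_{b_m}g_b$ built from such indices agree at $Z$ and $Z'$.

Their span contains $(z_j-z_k)^\top Mz_i$ and is stable under the fields $V(z_j-z_k)\partial_i$, for all $i\in R$ and $j,k\in[n]$. Let $i,j,k$ be distinct. Applying $V(z_j-z_k)\partial_j$ repeatedly shows that the forms

$$\big(V^p(z_j-z_k)\big)^\top Mz_i,\qquad p\ge0,\tag{7}$$

agree at $Z$ and $Z'$. For $i\in[n]$, we then apply $V(z_i-z_k)\partial_i$ and obtain $(z_j-z_k)^\top(V^\top)^pMV^r(z_i-z_k)$ for $r\ge1$. By Assumption 4.1, the matrices

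$$(z_j-z_k)(z_i-z_k)^\top\tag{8}$$

agree as well.

Put $u=z_1-z_2$ and $u'=z_1'-z_2'$. Adding (8) for $(i,j,k)=(3,1,2)$ and $(3,2,1)$ gives $uu^\top=u'u'^\top$. Replacing $Z'$ by $-Z'$ if necessary, we have $u=u'\neq0$. Now (7), (R2) and the invertibility of $M$ give $z_i=z_i'$ for all $i\in R\setminus\{1,2\}$. Finally, (8) gives $z_2=z_2'$, and hence $z_1=z_1'$. ∎

### C.4 Proof of Proposition C.1

Let $\mathcal M$ be the set of smooth fields $H$ on $\hat U$ such that $\mathsf S[f\phi(g)H]\in\mathcal L$ for all $f\in\mathcal A$ and $\phi\in\mathcal D$. It is an $\mathcal A$-module containing $W$. It is stable under $[X,\cdot]$ for $X\in\mathcal L$. Indeed, with $F=f\phi(g)$,

$$\mathsf S\big[F\,[X,H]\big]=\big[X,\mathsf S[FH]\big]-\mathsf S[(XF)H],\qquad XF=(Xf)\phi(g)+f(Xg)\phi'(g),$$

and Lemma C.2 applies.

Define $H^*(Z,a)=\frac1{n-1}G_i(Z)\,\partial_i$ if $a$ is primitive in row $i$, and $H^*(Z,a)=0$ otherwise. Fix $\phi\in\mathcal D$ equal to $1$ on $[t_0,T/2]$. Then $\mathsf S[\phi(g)H^*]=G$. It suffices to approximate $H^*$ by elements of $\mathcal M$, uniformly on compact subsets of $\hat U$.

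*One equivalence class.* We claim that some $H\in\mathcal M$ equals $H^*$ on the class of any given $(Z,a)$. If $a$ is not primitive, Lemma C.3 lets us take $H=0$.

Let $a$ be primitive in row $i$. Write $E^p_{i,jk}=V^p(z_j-z_k)\partial_i$, so that $W_a=E^1_{i,jk(i)}$ for some $j$. Each $E^1_{r,jk}$ is a linear combination of the primitive fields of row $r$. For distinct $i,j,k$,

$$[E^1_{j,jk},E^p_{i,jk}]=E^{p+1}_{i,jk},\qquad [E^1_{i,ik},E^1_{i,ij}]=E^2_{i,jk}.$$

If the difference in $W_a$ involves $z_i$, apply the second identity once, which is possible because $n\ge3$. In either case, the first identity then yields $E^p_{i,jk}$ for some pair $j\ne k$ and all $p\ge2$. By (R2) and the invertibility of $V$, a linear combination of these fields equals $H^*(Z,a)$ at $Z$.

This combination is built from $W_a$ by brackets with primitive fields $W_b$ of context rows. Replace $W_a$ by $W$. Replace each $W_b$ by $\mathsf S[\psi_b(g)W]$, where $\psi_b\in\mathcal D$ equals $1$ near $g_b(Z)$ and is supported within $\delta/2$ of it. The result is an equivariant $H\in\mathcal M$.

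By (F1), $\mathsf S[\psi_b(g)W]=W_b$ near every $Z''\in U$ that has the same context as $Z$. The fields $E^p_{i,jk}$ depend only on the context, so $H(Z'',a)=H^*(Z,a)$. Lemma C.3 and the hypotheses on $G$ now give $H=H^*$ on the whole class.

*Gluing.* Fix a compact $Q\subset\hat U$ and $\varepsilon>0$. The quotient $Q/\!\sim$ is compact Hausdorff. For each $H\in\mathcal M$, the classes on which $\|H-H^*\|_F<\varepsilon$ form an open subset of it. By the claim, finitely many such sets cover it, say those of $H_1,\dots,H_m$. A subordinate partition of unity $(\chi_j)$ gives $\|\sum_j\chi_jH_j-H^*\|_F<\varepsilon$ on $Q$. By Stone–Weierstrass, each $\chi_j$ is a uniform limit of elements of $\mathcal A$. Since $\mathcal M$ is an $\mathcal A$-module, the proof is complete. ∎

## D Proofs of universality and Bayes optimality

**Proof of Theorem 4.3.** The first assertion is Lemma A.1. Let $\mathcal N$ be the set of looped networks with schedules in $J$. The layer with parameters $(\beta\pm\eta,\beta)$ equals $\mathrm{id}\pm\eta\,\partial_\beta A_\beta+O(\eta^2)$ on compact sets. By Lemma B.2, all of $\mathfrak g$ is available. This is the only property of $\mathcal N$ used below.

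For each length, approximate $f$ on $K$ within $\varepsilon/2$ by a polynomial $F$ that does not involve the query's last coordinate. After averaging over $\Gamma$ with signs, $F$ is equivariant. By Proposition C.1, the fields

$$G^{(1)}=-F(Z)\,e_D\,\partial_0,\qquad G^{(2)}=\sum_{i=0}^nz_i\,\partial_i$$

are locally uniform limits on $U$ of fields in $\mathfrak g$. Hence they are available on $U$.

For $\rho>0$ we have $\rho A_\beta(Z/\rho)=A_{\beta/\rho^2}(Z)$. Dilations therefore preserve $\mathfrak g$, and they fix $G^{(2)}$. So $G^{(2)}$ is also available on every $\rho U$.

Choose $\zeta\in(0,1)$ so small that the flow of $G^{(1)}$ from $K$ stays in $U$ until time $\zeta$. This flow sets the query label to $-\zeta F(Z)$. Let $K_1\subset U$ be the image of $K$.

Choose $m$ so large that $\rho=\zeta^{-1/m}$ satisfies $[1,\rho]K_1\subset U$. For $j=0,\dots,m-1$, the flow of $G^{(2)}$ dilates $\rho^jK_1$ by the factor $\rho$ while staying in $\rho^jU$. After these $m$ flows, the query label is $-F(Z)$ and the prediction is $F(Z)$. By Lemma B.1, an element of $\mathcal N$ approximates this composition within $\varepsilon/2$ on $K$. ∎

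**Proof of Corollary 4.4.** The prompt is almost surely regular. By Lusin's theorem, $f^*$ is continuous on compact sets of regular prompts whose probability is arbitrarily close to one. Since $f^*$ is equivariant, we may replace each such set by the finite union of its images under $\Gamma$.

Theorem 4.3 now gives networks with $\hat y\to f^*$ in probability. By dominated convergence,

$$\mathcal G(\mathrm{clip}_B\,\hat y)-\mathcal G^*=\mathbb E(\mathrm{clip}_B\,\hat y-f^*)^2\longrightarrow\mathbb E(\mathrm{clip}_B\,f^*-f^*)^2 .$$

The limit is below $\varepsilon$ for large $B$. ∎

**Proof of Remark 4.5.** The tokens are now $(x_i,1,y_i)$. Each polynomial in (R1)–(R3) remains nonzero as a polynomial in the weights and the prompt jointly.

- For (R1), choose $M$ so that $s_{ji}=y_j(x_i)_1$. These are distinct monomials.
- For (R2), every nonzero vector is cyclic for some $V$.
- For (R3), expression (4) equals $\langle M,\ c_rvz_i^\top+\mathbf 1_{r=i}u_cv^\top\rangle$ with $v=Vu_{c'}$. The second argument is nonzero when $u_c$ and $v$ are linearly independent.

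By Fubini's theorem, for almost every head, almost every such prompt is regular. Exchangeability gives a permutation-invariant version of $f^*$. The set of such prompts is disjoint from its negative, so $f^*$ extends to an equivariant function. The preceding proof applies. ∎

## E Proof of Theorem 4.6

Fix a head $(V_\circ,M_\circ)$ satisfying Assumption 4.1. A *rule* consists of a ball $O$ centered at this head and two values $\beta,\beta'\in J$. It assigns $\beta$ to a layer whose weights lie in $O$, and $\beta'$ to any other layer. Since $V$ is centered and independent of $M$, we have $\mathbb EA^{V,M}_{\beta'}=0$. The mean field of the rule is therefore

$$\bar A=\mathbb E\big[\mathbf 1_O\,(A^{V,M}_\beta-A^{V,M}_{\beta'})\big].$$

This field is smooth and has linear growth, so its flow is global.

Let $\mathcal N$ consist of the finite compositions of forward flows of such fields. As $O$ shrinks, $\bar A/\Pr(O)$ converges locally uniformly to $A^{V_\circ,M_\circ}_\beta-A^{V_\circ,M_\circ}_{\beta'}$. These differences are thus available, and so are the limits $\pm\partial_\beta A^{V_\circ,M_\circ}_\beta$ of their positive multiples. Lemma B.2 and Appendix D give a level $B$ and a map

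$$\Psi=e^{t_m\bar A_m}\circ\dots\circ e^{t_1\bar A_1}$$

whose clipped prediction has risk at most $\mathcal G^*+\varepsilon/2$.

Put $h=L^{-3/4}$. Use rule $j$ on the $j$-th of $m$ consecutive blocks, of $\lfloor t_j/h\rfloor$ layers each. These blocks fit when $L$ is large. Use one constant value in $J$ on the remaining layers, whose mean field is then zero.

Fix a prompt, and stop the network if it leaves a large ball around the path defining $\Psi(Z)$. Each increment is $h$ times the current mean field, plus a martingale difference with second moment $O(h^2)$. By Doob's inequality, the largest partial sum of these differences is $O(h\sqrt L)=O(L^{-1/4})$ in $L^2$. The mean field acts for a bounded total time. Gronwall's inequality therefore shows that the stopping probability tends to zero and that $Z^{(L)}\to\Psi(Z)$ in probability.

By Fubini's theorem and bounded convergence, the expected squared distance between the two clipped predictions under the test distribution tends to zero. Markov's inequality completes the proof. ∎

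## F Proof of Theorem 4.7

Throughout, $P$ denotes a quantity bounded by an absolute power of $d+n+\|Z\|_F+\|\Lambda\|+\|\Lambda^{-1}\|$. It may change from line to line.

**The limiting flow —** Let $C$ be the empirical covariance of the context tokens, normalized by $1/n$, and put $G(Z)_i=V_*CM_*z_i$. Set $\tilde x_i=\Lambda^{1/2}x_i$. Let $\tilde C$ and $\tilde c$ be the context covariances of $\tilde x$ with itself and with $y$. The flow $\Phi_t$ of $G$ solves

$$\dot{\tilde x}_i=-\tfrac12\tilde C(t)\tilde x_i,\qquad \dot y_i=-\tilde c(t)^\top\tilde x_i .$$

In terms of the initial values, its solution is

$$\tilde x_i(t)=(I+t\tilde C)^{-1/2}\tilde x_i,\qquad y_i(t)=y_i-t\,\tilde c^\top(I+t\tilde C)^{-1}\tilde x_i .\tag{9}$$

To verify this, note that (9) gives $\tilde C(t)=\tilde C(I+t\tilde C)^{-1}$ and $\tilde c(t)=(I+t\tilde C)^{-3/2}\tilde c$, and differentiate. The query label starts at zero, so the prediction of $\Phi_1(Z)$ is $\tilde c^\top(I+\tilde C)^{-1}\tilde x_0=\hat w^\top x_0$.

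The first two derivatives of $(I+Y)^{-1}$ and $(I+Y)^{-1/2}$ are bounded by absolute constants on $Y\succeq0$. For the second map, this follows from

$$(I+Y)^{-1/2}=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-s(I+Y)}\,ds.$$

Hence, for $t\in[0,1]$, the map $\Phi_t$ and its first two derivatives at any $Z'$ are bounded by $P(1+\|Z'\|_F)^{O(1)}$.

**One layer —** Taylor's theorem gives, for every $\beta>0$,

$$A^{V,M}_\beta(Z')_i=V\bar z'+\beta\,VC'Mz'_i+O\big(\beta^2\|V\|\,\|M\|^2\|Z'\|_F^5\big),$$

where $\bar z'$ and $C'$ are the context mean and covariance of $Z'$. The remainder is uniform because the second derivative of a softmax average is a third central moment.

Schedule (3) can be written as

$$\beta_\ell=\frac{3+\operatorname{sgn}\langle V_\ell,V_*\rangle\,\operatorname{sgn}\langle M_\ell,M_*\rangle}{2\tau_*}.$$

We have $\mathbb E[V_\ell\operatorname{sgn}\langle V_\ell,V_*\rangle]=\sqrt{2/\pi}\,V_*/\|V_*\|_F$, and likewise for $M_\ell$. Condition on the earlier layers, and suppose $\|Z^{(\ell)}\|_F\le P$. Then the increment $Z^{(\ell+1)}-Z^{(\ell)}$ has mean

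$$L^{-1}G(Z^{(\ell)})+O(PL^{-5/4}).\tag{10}$$

Its $L^q$ norm is at most $PL^{-3/4}$ for each fixed $q$.

**Accumulating errors —** Let $\nu$ be the first $\ell$ with $\|Z^{(\ell)}-\Phi_{\ell/L}(Z)\|_F>1$, or $\nu=\infty$ if there is none. For $m\le L$, define

$$R_m=\sum_{\ell<m}\mathbf 1_{\ell<\nu}\Big[\Phi_{(m-\ell-1)/L}\big(Z^{(\ell+1)}\big)-\Phi_{(m-\ell-1)/L}\big(\Phi_{1/L}(Z^{(\ell)})\big)\Big].$$

On the event $m\le\nu$, this sum telescopes to $Z^{(m)}-\Phi_{m/L}(Z)$.

Expand both terms of each summand around $Z^{(\ell)}$ to first order, with a second-order remainder. By (10), the summand is a martingale difference of $L^8$ norm at most $PL^{-3/4}$, plus a term of $L^8$ norm at most $PL^{-5/4}$. Burkholder's inequality gives

$$\mathbb E\|R_m\|_F^8\le P/L^2 .$$

Hence $\Pr(\nu\le L)\le\sum_{m\le L}\Pr(\|R_m\|_F>1)\le P/L$. Outside this event, the prediction error is at most $\|R_L\|_F$, which exceeds $\varepsilon$ with probability at most $P/(\varepsilon^8L^2)$. ∎
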